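# Fitting a Fixed Number of Frequencies to a Few Arbitrary Samples in Time $N^{o(1)}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fastest sparse Fourier algorithms choose where to read the signal. We show that, for a fixed number $B$ of frequencies and samples of high precision, sublinear time is possible without that choice. If $N$ is prime, a signal of length $N$ with $B$ frequencies can be recovered from its exact values at *any* $2B$ positions in $\exp(O((\log N)^{1-\gamma}))=N^{o(1)}$ arithmetic operations, where $\gamma=\gamma(B)>0$.

More generally, suppose that either the size of the sample set $T$ or the number of distinct prime factors of $N$ is bounded. For any fixed $\epsilon>0$ and any data on $T$, we find a $B$-term representation whose error on $T$ is within a factor $N^{O(1)}$ of the best possible, up to an additive precision term. The algorithm is deterministic, and its bit complexity is $N^\epsilon$ times a polynomial in the input length. The constants depend on $B$, $\epsilon$ and the assumed bound.

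## 1. INTRODUCTION

Let $\mathbf A(t)=\sum_{j=1}^B a_je^{2\pi i\omega_jt/N}$ be a signal of length $N$ with $B$ unknown frequencies and unknown complex coefficients. We see $\mathbf A$ on a set $T$ of positions. Two questions arise: whether the samples determine the signal, and how long it takes to find it.

Gilbert, Guha, Indyk, Muthukrishnan and Strauss [15] showed that time polynomial in $B$ and $\log N$ suffices, even with noise, if the algorithm designs the distribution of $T$. They viewed this as a computational form of the uncertainty principle, and they pointed out two cases that their time bound leaves untouched. In the first, $T$ consists of independent uniform positions. These determine the signal, but the fast algorithm needs correlated ones. In the second, $T$ is imposed by an adversary. We address both cases when $B$ is fixed.

Our *main result*, Theorem 7, is as follows. Suppose that $N$ has at most $w$ distinct prime factors, or that $|T|\le w$. For any integer $K\ge2$ and any data on $T$, we find a $B$-term representation whose $\ell_2$ error on $T$ is within the factor

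$$N^{(wK)^C}$$

of the best possible, up to an additive term set by the desired precision. The number of bit operations is

$$N^{1/K}\cdot(2|T|)^{(wK)^C}\cdot(\text{input length})^C,$$

where $C$ depends only on $B$. Nothing is assumed about the placement of the samples, the separation of the frequencies, or the conditioning of the sampled Fourier matrix. There are two consequences, each with cost $\exp(O((\log N)^{1-\gamma}))$.

- **All sample sets.** For prime $N$, any $2B$ exact samples suffice to recover any $B$-term signal, with the cost counted in arithmetic operations (Corollary 8). No smaller set determines all such signals.
- **Independent uniform samples.** For prime $N$, $4B$ such samples suffice with high probability. For $N$ with few distinct prime factors, such as a power of two, $O(B^2\log N)$ suffice. If the coefficients have polynomial dynamic range, $O(\log^2N)$ bits of each sample are enough, and the cost is counted in bit operations (Corollary 10).

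These results do not match the chosen-sample setting in other respects. The sparsity is fixed, the time is larger than polylogarithmic, and the approximation factor is useful only when the noise is very small. The constants make the algorithm impractical.

**Signal Processing.** Prony's method uses $2B$ samples in arithmetic progression. The successors of [15], such as [9, 18, 20], also rely on structured positions. Zou [26] treats incomplete data, but still selects samples from a large supply of available ones. Convex programming works with few uniform samples [7], in time at least linear in $N$.

**Mathematics and Uncertainty Principles.** For general $N$, a set can miss as few as about $N/B$ positions and still fail to determine $B$-term signals [11]. Prime lengths behave differently.

THEOREM 1. *(Chebotarëv; see Tao [25].) If $N$ is prime, every square submatrix of $(e^{2\pi i\omega t/N})_{t,\omega}$ is nonsingular. Hence any $2B$ samples determine a signal with at most $B$ frequencies.*

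The decoder that accompanies this statement in [7] is a combinatorial search. We know of no earlier decoder that is sublinear in $N$ for every fixed $B$ and every $T$.

**Theoretical Computer Science.** For a general dictionary of $N$ vectors, finding a $B$-term fit is believed to require time $N^{\Omega(B)}$; see [17] for algorithms and conditional lower bounds. Random supports allow regression in time polynomial in $N$ [8].

Finding large Fourier coefficients from uniform samples, with noise, contains learning with errors as a special case [14]. Sieving in the style of [3] tolerates noise, at a cost of $N^{\Theta(1/\log\log N)}$. Our bound is asymptotically smaller, under a much stronger assumption on precision. For a *single* unknown frequency, lattice reduction is known to exploit high precision [5, 24]. With several frequencies, a sample no longer gives a linear equation in the unknown phases.

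**Diophantine Geometry.** Our method comes from counting rational points. Bombieri and Pila [4] cover the rational points of a curve by a few algebraic curves, and Pila and Wilkie [22] extend this to all dimensions by parametrization and descent. Pila and Zannier [23] apply such counts to torsion points. The closest counting result is due to Habegger [16], who treats points that are merely near a given set and applies this to small sums of roots of unity. For exact equations in roots of unity, see Evertse [13].

On the algorithmic side, lattice methods for points on or near curves are due to Coppersmith [10], Elkies [12], and Brisebarre and Hanrot [6], among others. The covering argument and the plan of descent below are taken from this literature. We supply a finite-precision algorithm that carries out the descent for exponential sums with any fixed number of terms, and a reduction from sparse approximation that needs no condition number.

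**Organization.** Section 2 fixes notation and states the results we import. Section 3 outlines an ideal algorithm. Section 4 implements it and proves the main theorem. Section 5 passes from fitting the samples to recovering the signal.

## 2. NOTATION AND PRELIMINARIES

Let $N\ge2$, $n=\lceil\log_2N\rceil$, and $e(x)=e^{2\pi ix}$. A *$B$-term representation* is a function $\mathbf R(t)=\sum_{j\le B}a_je(\omega_jt/N)$ with $\omega_j\in\mathbb Z_N$. Zero coefficients are allowed. We write $\widehat{\mathbf R}$ for its coefficient vector and $\|\cdot\|_T$ for the $\ell_2$ norm on $T$. Distances in $\mathbb R^k$ use the maximum norm. Unless stated otherwise, inputs have rational real and imaginary parts, and time means bit operations.

An *exponential sum with $s$ terms* on $\mathbb Z_N^d$ is a function $\sum_{j\le s}c_je(\langle a_j,\omega\rangle/N)$ with $a_j\in\mathbb Z_N^d$. Implied constants depend only on the fixed quantities $B,s,d,k$.

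An integer polynomial has *size at most $\Delta$* if its total degree is at most $\Delta$ and its coefficients are at most $2^{\Delta n}$ in absolute value. A coset in $\mathbb Z_N^d$ is stored as a base point and $d$ generators. The Hermite normal form lets us intersect it with the solutions of a linear congruence in polynomial time.

We use four published results.

*Fact 1 (real algebraic geometry [1]).* Consider a prenex first-order formula over the reals with a bounded number of quantifier blocks and $v$ variables in all. Suppose that it has at most $\Delta\ge2$ atoms, of degree at most $\Delta$, with $h$-bit integer coefficients. Put $X=\Delta^{(2v)^{O(1)}}$. In time $Xh^{O(1)}$ one can compute an equivalent quantifier-free formula with at most $X$ polynomials, of degree at most $X$ and with $Xh$-bit coefficients. Within the same bounds one can test for emptiness, find a real algebraic solution in univariate representation, and approximate it to $h$ bits.

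We also use three standard properties from [1]. Projection does not increase the dimension of a semialgebraic set. A smooth semialgebraic function has finitely many critical values. In fixed dimension, $\Delta$ polynomials of degree $\Delta$ realize $\Delta^{O(1)}$ sign patterns.

*Fact 2 (the Yomdin–Gromov lemma, in the form of Binyamini and Novikov [2, Theorem 1]).* Let $Z\subseteq[0,1]^k$ be a semialgebraic set of dimension $k'$, defined by polynomials whose degrees sum to $\Delta$. For each $\nu\ge1$, the set $Z$ is covered by the images of $(2\Delta\nu)^{O(1)}$ maps $\phi:(0,1)^{k'}\to Z$ of class $C^\nu$, with $|\partial^\alpha\phi|/\alpha!\le1$ for $|\alpha|\le\nu$. The graphs of these maps are semialgebraic, defined by real polynomials whose degrees sum to $(2\Delta\nu)^{O(1)}$.

*Fact 3 (Kannan [19]).* An integer linear program in $v$ variables can be solved in time $v^{O(v)}$ times a polynomial in its length.

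*Fact 4 (Mahler [21]).* For each $D$ there is a $C$ such that $|p(\pi)|\ge H^{-C}$ whenever $p\ne0$ is an integer polynomial of degree at most $D$ with coefficients bounded by $H\ge2$. Taking real and imaginary parts gives the same statement for $p(2\pi i)$.

## 3. AN IDEAL ALGORITHM

This section is an overview. The proofs do not depend on it.

### 3.1 Ideal Descent

The algorithm has three components.

- *Elimination* of the coefficients. The vector of samples lies in the span of $B$ sampled characters, so certain determinants vanish. Each determinant is a sum $F(\theta)=\sum_{j\le s}c_je(\theta_j)$ with known $c_j$. The $\theta_j$ are multiples of $1/N$ that depend linearly, modulo 1, on the unknown frequencies.
- *Covering.* On a short piece of the set $F=0$, some integer polynomial $Q$ of low degree $D$ is smaller than $N^{-D}$. At a point with denominator $N$, this forces $Q=0$. Guessing the piece costs only a small fraction of the bits of $\theta$, and it yields an algebraic equation.
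- *Descent.* We restrict $F$ to the variety found so far and cover again. The restriction cannot vanish identically unless some difference $\theta_j-\theta_l$ is constant there. So we eventually learn a difference, which is a linear congruence for the frequencies. We impose it and start over.

### 3.2 Infeasible Aspects of the Ideal Descent

Four difficulties remain.

- We know only that $F$ is small, and its zero set may be singular. Section 4.1 covers all grid points *near* an arbitrary real hypersurface.
- On the current variety, $F$ might be nonzero and yet tiny on a large region. Sections 4.2 and 4.3 rule this out near the point we seek, unless one of its differences lies on a short list.
- For composite $N$, one congruence may reveal a single bit, which does not pay for the guesses. Section 4.4 arranges that each congruence reveals far more than it costs.
- A small determinant may reflect nearly dependent characters and not a good fit. Section 4.5 handles this by comparing two volumes.

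## 4. A FEASIBLE ALGORITHM

In Sections 4.1–4.3, $K$ is an integer with $2\le K\le n$, and $b=\lceil n/K\rceil$. Thus $n\le bK\le2n$.

### 4.1 Covering

LEMMA 2. *Fix $k\ge1$. There is a number $\Delta_0=K^{O(1)}$, depending only on $k$ and $K$, with the following property. Given a nonzero $P\in\mathbb Z[u_1,\dots,u_k]$ of size at most $\Delta$, where $\Delta\ge K$, we can list $2^{O(n/K)}\Delta^{O(1)}$ nonzero integer polynomials of size at most $\Delta_0$ such that every $u^*\in\frac1N\mathbb Z^k$ within distance $2^{-\Delta_0n}$ of*

$$Z=\{u\in[-1,1]^k:P(u)=0\}$$

*is a zero of one of them. The time is $2^{O(n/K)+\Delta^{O(1)}}n^{O(1)}$.*

It matters that $\Delta_0$ does not depend on $\Delta$.

PROOF. Put $D=C_0K^{k-1}$ for a large constant $C_0$. Put $\nu=(k+7)DK$ and $\Delta_0=2(k+7)D$. Then

$$(k+7)Dn\le b\nu\le\Delta_0n.$$

Call a polynomial map $p:\mathbb R^{k-1}\to\mathbb R^k$ a *patch* if its degree is less than $\nu$ and its coefficients lie in $[-1,1]$. When $k=1$, a patch is a point.

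*Finding patches.* We seek semialgebraic sets $G_1,G_2,\ldots\subseteq[0,1]^{k-1}\times\mathbb R^k$ with two properties:

1. Their projections to $\mathbb R^k$ cover $Z$.
2. For each $G_a$ and each $\tau_0\in(0,1)^{k-1}$, there is a patch $p$ with $|u-p(\tau-\tau_0)|\le(k|\tau-\tau_0|)^\nu$ for all $(\tau,u)\in G_a$.

Apply Fact 2 in each of the $2^k$ unit cubes, adding dummy parameters if the dimension is below $k-1$. By Taylor's theorem, the graphs of the resulting maps have both properties. So there is a solution with $\Delta^{O(1)}$ sets, each a union of $\Delta^{O(1)}$ sign patterns of $\Delta^{O(1)}$ polynomials of degree $\Delta^{O(1)}$.

Try all $2^{\Delta^{O(1)}}$ choices of sign patterns, leaving the coefficients of the polynomials as unknowns. The requirements form a formula with $\Delta^{O(1)}$ variables and a bounded number of quantifier blocks. Fact 1 finds a real algebraic solution in time $2^{\Delta^{O(1)}}n^{O(1)}$.

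Divide $[0,1]^{k-1}$ into cubes of side $r=2^{-b}/(2k)$. For each $G_a$ and each cube center $\tau_0$, use Fact 1 again to find the patch in property 2. The algebraic coefficients of $G_a$ have degree $2^{\Delta^{O(1)}}$, so each call has the same time bound. Round the coefficients of each patch to rationals in $[-1,1]$, with error at most $2^{-b\nu}/2$. Note that

$$\sum_\alpha|\tau^\alpha|\le2\qquad\text{for complex }\tau\text{ with }|\tau|\le1/(2k).\tag{1}$$

We now have $2^{O(n/K)}\Delta^{O(1)}$ rational patches. Each $u^*$ in the statement satisfies

$$|u^*-p(\tau)|\le3\cdot2^{-b\nu}\tag{2}$$

for one of them and some real $\tau$ with $|\tau|\le r$.

*One polynomial per patch.* Let $\mu=\binom{D+k}{k}$ be the number of monomials of degree at most $D$. Then $D^k/k!\le\mu\le2^{kD}$. Put $U=\mu2^{Dn+D}$.

If $Q$ has size at most $D$, then (1) gives $|Q(p(\tau))|\le U$ on the polydisc $|\tau|\le1/(2k)$. By Cauchy's estimate, the coefficients of $Q\circ p$ of order less than $\nu$ are bounded by $U(2k)^\nu$. There are at most $\nu^{k-1}$ of them.

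Divide the range of each of these coefficients into intervals of length $U2^{-b\nu}$. The number of resulting boxes has logarithm

$$O(\nu^{k-1}\cdot b\nu)=O\big((DK)^{k-1}Dn\big).$$

There are more than $2^{\mu Dn}$ polynomials $Q$ with coefficients in $\{0,\dots,2^{Dn}\}$. For large $C_0$, two of them fall in the same box. Their difference is a nonzero $Q$ of size at most $D$ such that all coefficients of $Q\circ p$ of order less than $\nu$ are bounded by $U2^{-b\nu}$.

These conditions on $Q$ are linear inequalities. We find such a $Q$ by Fact 3, requiring each of its coefficients in turn to be at least 1.

*Vanishing.* Let $|\tau|\le r$. By (1), the terms of $Q(p(\tau))$ of order less than $\nu$ total at most $2U2^{-b\nu}$. The function $z\mapsto Q(p(z\tau))$ is bounded by $U$ on $|z|\le2^b$, so the remaining terms total at most $\sum_{j\ge\nu}U2^{-bj}\le2U2^{-b\nu}$.

On $[-2,2]^k$, the Lipschitz constant of $Q$ is at most $DU$. By (2),

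$$|Q(u^*)|\le(4+3D)U2^{-b\nu}\le2^{(k+5)Dn-b\nu}<N^{-D}.$$

Since $N^DQ(u^*)$ is an integer, it is zero. $\square$

### 4.2 Escaping from Small Values

Fix $s\ge2$. Let

$$F(\theta)=\sum_{j=1}^sc_je(\theta_j),\qquad1\le\max_j|c_j|\le2.\tag{3}$$

A *grid point* is a point of $\frac1N\mathbb Z^s\cap[-\frac12,\frac12]^s$.

*Definition 1.* A *frame* $\mathcal P$ of dimension $k$ is an ordering of the $s$ coordinates, together with polynomials $P_j\in\mathbb Z[\theta_1,\dots,\theta_j]$ for $k<j\le s$. Its size is the largest size of a $P_j$. Put

$$V(\mathcal P)=\{\theta\in\mathbb R^s:P_j(\theta)=0\text{ and }\partial_jP_j(\theta)\ne0\text{ for all }j>k\}.$$

The set $V(\mathcal P)$ is an analytic manifold of dimension $k$, possibly empty, with local coordinates $\theta_1,\dots,\theta_k$. Call one of its points *critical* if it is a critical point on $V(\mathcal P)$ of some difference $\theta_j-\theta_l$ with $j\ne l$. When $k=0$, every point is critical.

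LEMMA 3. *There is an integer $C_1\ge1$, depending only on $s$, such that the following holds. Let $\mathcal P$ have size at most $\Delta$, where $\Delta\ge1$. Let $\theta^*\in V(\mathcal P)$ be a grid point that is not critical, and let $0<\rho\le2^{-C_1\Delta n}$. Then some path in $V(\mathcal P)$ starts at $\theta^*$, stays within distance $\rho$ of it, and ends at a point where $|F|\ge\rho^{2s}$.*

The proof is the classical Wronskian argument for independence of exponentials. Evaluating the Wronskian at a rational point makes it quantitative.

PROOF. Choose $E=2^{O(\Delta n)}$ with $E\ge N^\Delta$ that bounds all partial derivatives of the $P_j$ of order at most $s$ on the complex unit polydisc about $\theta^*$. The values of these derivatives at $\theta^*$ are rationals with denominator at most $E$. In particular, $|\partial_jP_j(\theta^*)|\ge1/E$.

Put $\varrho_j=(4sE^2)^{-(s-j+1)}$. Suppose that the coordinates before $\theta_j$ are within $\varrho_{j-1}$ of their values at $\theta^*$. On the circle $|\theta_j-\theta_j^*|=\varrho_j$, the polynomial $P_j$ differs from $\partial_jP_j(\theta^*)(\theta_j-\theta_j^*)$ by at most

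$$E\varrho_j^2+sE\varrho_{j-1}<\varrho_j/E.$$

By Rouché's theorem, $P_j$ has exactly one zero inside the circle, and that zero is simple. Apply this for $j=k+1,\dots,s$. We obtain a holomorphic solution $\theta(u)$ for $u$ within $\varrho_k$ of $u^*=(\theta_1^*,\dots,\theta_k^*)$. It stays within distance 1 of $\theta^*$, and by uniqueness it lies in $V(\mathcal P)$ for real $u$.

Each difference $\theta_j(u)-\theta_l(u)$ has a nonzero gradient at $u^*$. There are fewer than $s^2$ differences, so some $v\in\{1,\dots,s^2\}^k$ is orthogonal to none of these gradients. Put

$$\xi(\tau)=\theta(u^*+\tau v),\qquad f(\tau)=F(\xi(\tau)).$$

The numbers $\xi_j'(0)$ are distinct. Implicit differentiation obtains each $\xi_j^{(r)}(0)$, for $r<s$, by a bounded number of arithmetic operations on derivatives of the $P_j$ at $\theta^*$. So these numbers are rationals with numerator and denominator at most $E^{O(1)}$.

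Define polynomials $w_{rj}\in\mathbb Q[X]$ by

$$w_{rj}(X)=e^{-X\xi_j(\tau)}\frac{d^r}{d\tau^r}e^{X\xi_j(\tau)}\Big|_{\tau=0}.$$

Then

$$f^{(r)}(0)=\sum_{j=1}^sw_{rj}(2\pi i)\,c_je(\theta_j^*),\qquad0\le r<s.\tag{4}$$

The degree of $w_{rj}$ is at most $r$, and its coefficient of $X^r$ is $\xi_j'(0)^r$. Hence the coefficient of $X^{s(s-1)/2}$ in $\det(w_{rj})$ is a nonzero Vandermonde determinant. After clearing denominators, Fact 4 gives $|\det(w_{rj}(2\pi i))|\ge E^{-O(1)}$. The entries are at most $E^{O(1)}$, and some $|c_j|$ is at least 1. Cramer's rule in (4) now gives

$$\max_{r<s}|f^{(r)}(0)|\ge E^{-O(1)}.$$

Let $\tau_1=\rho^2$. All norms on polynomials of degree less than $s$ are equivalent. So, for a constant $C'$, the Taylor polynomial of $f$ of degree $s-1$ reaches modulus $E^{-C'}\tau_1^{s-1}$ somewhere on $[0,\tau_1]$.

Both $f$ and $\xi$ are bounded by a constant on a disc of radius $E^{-O(1)}$. After enlarging $C'$, Cauchy's estimate bounds the Taylor remainder on $[0,\tau_1]$ by $E^{C'}\tau_1^s$, and it bounds $|\xi(\tau)-\theta^*|$ by $E^{C'}\tau_1$. For large $C_1$, it follows that $\max_{[0,\tau_1]}|f|\ge\tau_1^s=\rho^{2s}$ and that the path stays within $\rho$ of $\theta^*$. $\square$

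### 4.3 Descent

The next lemma is the core of the algorithm. If a known linear combination of unknown roots of unity is very small, then the ratio of some two of them lies on a short list that we can compute.

LEMMA 4. *Fix $s\ge2$. There is a constant $C$ with the following property. Given $N$, $K$ and coefficients as in (3), we can list $2^{O(n/K)}K^{O(1)}$ triples $(j,l,a)$, with $j\ne l$ and $a\in\mathbb Z_N$, such that every $x\in\mathbb Z_N^s$ with*

$$\Big|\sum_jc_je(x_j/N)\Big|\le2^{-K^Cn}$$

*satisfies $x_j-x_l=a$ for a listed triple. The time is $2^{O(n/K)+K^{O(1)}}$ times a polynomial in the input length.*

PROOF. Let $\Delta_0$ be the largest of the numbers in Lemma 2 for $k\le s$, and put $\Delta=\Delta_0^2$. Every partial derivative of a polynomial of size at most $\Delta_0$ has size at most $\Delta$. Set

$$\rho=2^{-C_1\Delta n},\qquad\eta=\rho^{2s}/8,$$

and choose $C$ so that $2^{-K^Cn}\le\eta$. Represent $x/N$ by a grid point $\theta^*$. Then $|F(\theta^*)|\le\eta$.

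We process frames of size at most $\Delta$, starting with the empty frame of dimension $s$. A frame $\mathcal P$ of dimension $k$ is processed in two steps.

*Step 1: output critical values.* For each pair $j\ne l$, the critical values of $\theta_j-\theta_l$ on $V(\mathcal P)$ form a finite set. This set is defined by a formula with $O(1)$ variables, which says that the gradient of $\theta_j-\theta_l$ lies in the span of the gradients of the frame polynomials. By Fact 1, the set lies among the roots of $K^{O(1)}$ computable nonzero polynomials of size $K^{O(1)}$. For every such root of the form $a/N$, output $(j,l,a\bmod N)$, using the original names of the coordinates.

*Step 2: generate frames of dimension $k-1$.* Skip this step if $k=0$. Otherwise divide $[-\frac12,\frac12]^s$ into cubes of side $2^{-b}$, and do the following for each cube.

On the concentric cube of three times the side, the Taylor expansion of $F$ to order $h$ has error $O(2^{-bh})$. Take $h=O(\Delta K)$ and round the coefficients. This gives a polynomial $\widetilde F$ with $|F-\widetilde F|\le\eta$ on the larger cube. Its degree is $K^{O(1)}$, and its coefficients are dyadic with $K^{O(1)}n$ bits.

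Let $Z$ be the boundary, relative to $V(\mathcal P)$, of the set

$$\{\theta\in V(\mathcal P):|\widetilde F(\theta)|\le4\eta\}.$$

The boundary of a closed set has empty interior, so the semialgebraic set $Z$ has dimension less than $k$. The same holds for its projection $Z'$ to the first $k$ coordinates.

The set $Z'$ is defined by a formula with $O(1)$ variables. Eliminate the quantifiers, and let $P$ be the product of the nonzero polynomials that appear. Then $P$ has size $K^{O(1)}$. It vanishes on $Z'$, because a point of $Z'$ at which no factor vanished would be an interior point.

Apply Lemma 2 to $P$. For each resulting $Q$, each nonzero derivative $\partial^\alpha Q$ (including $Q$ itself), and each $i\le k$, form a new frame by moving coordinate $i$ to position $k$ and adjoining $\partial^\alpha Q$.

*Correctness.* Suppose that $\theta^*\in V(\mathcal P)$. If $\theta^*$ is critical, Step 1 outputs a valid triple. Otherwise $k\ge1$. Take a cube containing $\theta^*$ and the path of Lemma 3. Since $\rho\le2^{-b}$, the path stays in the larger cube. At its start $|\widetilde F|\le2\eta$, and at its end $|\widetilde F|\ge7\eta$. So it meets $Z$.

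Therefore $u^*=(\theta_1^*,\dots,\theta_k^*)$ lies within $\rho\le2^{-\Delta_0n}$ of a zero of $P$ in $[-1,1]^k$. By Lemma 2, some listed $Q$ vanishes at $u^*$. Choose $\beta$ of least order with $\partial^\beta Q(u^*)\ne0$. Then $\beta\ne0$. Choose $i$ with $\beta_i>0$, and let $\alpha$ be $\beta$ with that entry reduced by one. We have

$$\partial^\alpha Q(u^*)=0,\qquad\partial_i\partial^\alpha Q(u^*)\ne0.$$

So $\theta^*$ lies on the manifold of one of the new frames. Every point is critical in dimension zero, so a valid triple is output at some level.

*Cost.* Each frame yields $2^{O(n/K)}K^{O(1)}$ new frames, and there are at most $s$ levels of descent. The bounds follow from Lemma 2 and Fact 1. $\square$

### 4.4 Isolation

An exponential sum can be far smaller at one point than it usually is. We now isolate each point in a coset on which this does not happen.

LEMMA 5. *Fix $s\ge2$ and $d\ge1$. We are given exponential sums $F_1,\dots,F_J$ with $s$ terms on $\mathbb Z_N^d$, a rational $\eta>0$, and integers $K\ge2$ and $W\ge1$. Assume that $N$ has at most $W$ distinct prime factors, or that $Js^2\le W$. Put $\Lambda=WK$. We can list*

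$$2^{O(n/K)}(2J)^{\Lambda^{O(1)}}$$

*cosets such that every $\omega\in\mathbb Z_N^d$ lies in a listed coset $H$ with*

$$\max_H|F_i|\le2^{\Lambda^{O(1)}n}\big(|F_i(\omega)|+\eta\big)\qquad\text{for all }i.\tag{5}$$

*The time obeys the same bound as the length of the list, times a polynomial in the input length.*

PROOF. Put $K'=\Lambda^{s^2+1}$. If $K'>n$, list all $N^d\le2^{dK'}$ single points. Otherwise put $b_r=n/\Lambda^r$. Let $\delta=2^{-(K')^Cn}$ be a threshold valid in Lemma 4, with parameter $K'$, for every number of terms from 2 to $s$.

We build a tree of cosets whose root is $\mathbb Z_N^d$. Consider a node $H=\omega_0+H_0$.

*Separating small and large orders.* The ratio of two characters in $F_i$ restricts to a character of $H_0$. Its order divides $N$ and is found by a gcd computation. There are fewer than $s^2$ such ratios. So there is an $r=r(i)\in\{1,\dots,s^2\}$ for which none of their orders lies in $(2^{b_{r+1}},2^{b_r}]$.

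Let $q_i$ be the least common multiple of those orders that are at most $2^{b_{r+1}}$. Then $q_i\le2^{s^2b_{r+1}}$. Let $q$ be the least common multiple of all the $q_i$. Each order that enters $q$ is at most $2^{b_2}$. Either $q$ is a product of at most $W$ prime powers that divide such orders, or there are at most $W$ such orders. In both cases $q\le2^{Wb_2}\le2^{n/K}$.

We output all cosets of $qH_0$ in $H$. There are at most $q^d$ of them.

*Children.* For each $i$ and each coset $H'=\omega_1+q_iH_0$ in $H$, merge the terms of $F_i$ whose characters agree on $q_iH_0$. This gives

$$F_i(\omega_1+h)=\sum_gc_g\,e(\langle a_g,h\rangle/N),\qquad h\in q_iH_0.$$

Compute approximations $\tilde c_g$ to within $\eta\delta/(2s)$. Let $\lambda$ be the largest absolute value of their real and imaginary parts. If there is only one term, or if $\lambda\le\eta$, create no children for this pair $(i,H')$.

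Otherwise apply Lemma 4 to the numbers $\tilde c_g/\lambda$. Each triple $(g,g',a)$ defines the set

$$\{\omega_1+h:\ h\in q_iH_0,\ \langle a_g-a_{g'},h\rangle=a\}.$$

If it is nonempty, make it a child of $H$ of *type* $r(i)$.

*Size of the tree.* The character $a_g-a_{g'}$ is nontrivial on $q_iH_0$. Its order on $H_0$ therefore does not divide $q_i$, and so exceeds $2^{b_r}$. It is constant on the child. Hence a child of type $r$ has at most $2^{-b_r}|H|$ elements.

Since $n/K'\le b_{r+1}=b_r/\Lambda$, the number of children of type $r$ is at most

$$J\cdot2^{ds^2b_{r+1}}\cdot2^{O(n/K')}(K')^{O(1)}\le J\Lambda^{O(1)}\,2^{O(b_r/\Lambda)}.$$

Along any path, the numbers $b_r$ sum to at most $dn$. So the depth is at most $d\Lambda^{s^2}$, and the factors $2^{O(b_r/\Lambda)}$ multiply to at most $2^{O(n/\Lambda)}$. Summing over all sequences of types bounds the tree by $2^{O(n/\Lambda)}(2J)^{\Lambda^{O(1)}}$ nodes. The bounds on the list and the time follow.

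*Correctness.* Given $\omega$, take a node $H$ that contains $\omega$ and has no child containing it. Fix $i$, and let $H'=\omega+q_iH_0$. There are three cases.

- If one term remains, then $|F_i|$ is constant on $H'$.
- If $\lambda\le\eta$, then $\max_{H'}|F_i|\le2s\eta$.
- Otherwise $\omega$ satisfies none of the listed congruences. Lemma 4 gives $|F_i(\omega)|\ge\lambda\delta-\eta\delta/2\ge\lambda\delta/2$, while $\max_{H'}|F_i|\le2s\lambda$.

In each case, $\max_{H'}|F_i|\le(4s/\delta)(|F_i(\omega)|+\eta)$. The listed coset $\omega+qH_0$ lies inside $\omega+q_iH_0$ for every $i$, so it satisfies (5). $\square$

### 4.5 Finding the Representation

We will test only a few points of each coset. The following is a crude inequality of Turán's type.

LEMMA 6. *Let $F$ be an exponential sum with $s$ terms on $\mathbb Z_N^d$. Let $H$ be a coset with base point $\omega_0$ and generators $h_1,\dots,h_d$. Then $\max_H|F|$ is at most $(2N)^{sd}$ times the maximum of $|F|$ on the $s^d$ test points*

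$$\omega_0+x_1h_1+\dots+x_dh_d,\qquad0\le x_j<s.$$

PROOF. Consider $g(x)=\sum_{j\le s}c_jz_j^x$ with $|z_j|=1$, at an integer $0\le x<N$. By Newton interpolation, the remainder of $z^x$ modulo $\prod_j(z-z_j)$ is

$$\sum_{i<s}D_i\prod_{j\le i}(z-z_j).$$

Here the divided difference $D_i$ is a sum of $\binom xi$ monomials in the $z_j$. So the coefficients $r_y$ of the remainder satisfy $\sum_y|r_y|\le\sum_{i<s}(2N)^i\le(2N)^s$. Also $g(x)=\sum_{y<s}r_yg(y)$. Apply this to $x_1,\dots,x_d$ in turn. $\square$

We can now prove the main result.

THEOREM 7. *For each $B\ge1$ there are a constant $C$ and a deterministic algorithm with the following property. The input consists of $N$, a nonempty set $T\subseteq\mathbb Z_N$, data $\mathbf y\in\mathbb C^T$, a rational $0<\kappa\le1$, and integers $K\ge2$ and $w\ge1$. Assume that $N$ has at most $w$ distinct prime factors, or that $|T|\le w$.*

*The algorithm outputs a $B$-term representation $\mathbf R$ such that, for every $B$-term representation $\mathbf R'$,*

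$$\|\mathbf y-\mathbf R\|_T\le\Gamma\Big(\|\mathbf y-\mathbf R'\|_T+\kappa\big(1+\|\widehat{\mathbf R'}\|_2\big)\Big),\qquad\Gamma=N^{(wK)^C}.$$

*Its time is at most $N^{1/K}(2|T|)^{(wK)^C}\ell^C$, where $\ell$ is the bit length of the input.*

PROOF. For $\omega\in\mathbb Z_N^B$, let $\Psi_\omega$ be the matrix with entries $e(\omega_jt/N)$, for $t\in T$ and $j\le B$. Put

$$X(\omega)=\begin{pmatrix}\Psi_\omega&\mathbf y\\ \kappa I_B&0\\0&\kappa\end{pmatrix},$$

and let $X_0(\omega)$ consist of its first $B$ columns. Let $v(\omega)$ and $v_0(\omega)$ be the volumes spanned by the columns of these two matrices. Their ratio is the distance from the last column to the span of the others:

$$\operatorname{cost}(\omega):=\frac{v(\omega)}{v_0(\omega)}=\min_a\big(\|\mathbf y-\Psi_\omega a\|_2^2+\kappa^2\|a\|_2^2+\kappa^2\big)^{1/2}.\tag{6}$$

By the Cauchy–Binet formula, each volume is the $\ell_2$ norm of the vector of maximal minors. Each matrix has at most $J=(|T|+B+1)^{B+1}$ maximal minors. Each minor is an exponential sum in $\omega$ with at most $s=(B+1)!$ terms, whose coefficients we know exactly.

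Apply Lemma 5 to the maximal minors of $X$, with $d=B$ and $\eta=\kappa^{B+1}$. Use $W=Js^2$ if $|T|\le w$, and $W=w$ otherwise. In both cases $\Lambda\le(wK)^{O(1)}$.

At all test points of all listed cosets, estimate the cost to within a factor of 2. Select the point $\omega$ with the least estimate, and output coefficients $a$ with $\|\mathbf y-\Psi_\omega a\|_2\le2\operatorname{cost}(\omega)$. Each of these computations takes polynomial time, because the cost is at least $\kappa$ and the normal matrix in (6) has least eigenvalue at least $\kappa^2$.

Let $\omega^*$ be the frequency vector of $\mathbf R'$, and let $H$ be its coset from Lemma 5. Write $\Gamma_0$ for the factor in (5). One maximal minor of $X$ equals $\eta$, so $v(\omega^*)\ge\eta$. Therefore

$$v(\omega)\le2\sqrt J\,\Gamma_0\,v(\omega^*)\qquad\text{for all }\omega\in H.$$

Some maximal minor of $X_0(\omega^*)$ has modulus at least $v_0(\omega^*)/\sqrt J$. Applying Lemma 6 to that minor gives a test point $\omega'\in H$ with

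$$v_0(\omega')\ge\frac{v_0(\omega^*)}{\sqrt J\,(2N)^{sB}}.$$

Dividing the two inequalities,

$$\operatorname{cost}(\omega')\le2J(2N)^{sB}\,\Gamma_0\operatorname{cost}(\omega^*).$$

By (6), $\operatorname{cost}(\omega^*)\le\|\mathbf y-\mathbf R'\|_T+\kappa(1+\|\widehat{\mathbf R'}\|_2)$. Since $J\le N^{O(1)}$, this proves the error bound.

The time is that of Lemma 5. Running it with a suitable constant multiple of $K$ turns the factor $2^{O(n/K)}$ into $N^{1/K}$. $\square$

## 5. RECOVERING THE SIGNAL

Theorem 7 controls the error on $T$. We now recover the frequencies themselves. Take $C\ge1$ from that theorem and put

$$\gamma=\frac1{4C},\qquad K=\max(2,\lceil n^\gamma\rceil).$$

If $w=O(n^\gamma)$ and $|T|\le n^{O(1)}$, then $(wK)^C=O(\sqrt n)$. The time is then $2^{O(n^{1-\gamma})}\ell^{O(1)}$, and $\log\Gamma=O(n^{3/2})$.

First consider exact samples. In the next statement only, arithmetic operations and comparisons on real numbers have unit cost, and the constant $e(1/N)$ is given.

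COROLLARY 8. *Fix $B$, and let $N$ be prime. Every signal with at most $B$ frequencies can be recovered deterministically from its exact values on any set of $2B$ positions, in $\exp(O((\log N)^{1-\gamma}))$ operations.*

PROOF. In this model Lemma 5 holds with $\eta=0$ and arbitrary complex coefficients. Compute the merged coefficients $c_g$ and the number $\lambda$ exactly. If $\lambda\ne0$, round each $c_g/\lambda$ to within $\delta/(2s)$ by binary search, keeping the largest real or imaginary part equal to $\pm1$. Lemma 4 then receives $K^{O(1)}n$ bits, and the rest of the proof is unchanged.

The zero signal is recognized from its samples. Otherwise try each $B'\le B$ in the algorithm of Theorem 7, with $\kappa=0$. For the true $B'$ and the true frequencies $\omega^*$, we have $v(\omega^*)=0$, and $v_0(\omega^*)\ne0$ by Theorem 1. So $v$ vanishes on the coset of $\omega^*$, and Lemma 6 gives a test point with $v_0\ne0$. At that point $\Psi_\omega a=\mathbf y$ has a solution. By Theorem 1, any exact fit with at most $B$ terms is the signal. $\square$

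With finite precision, conditioning must enter. Let $\sigma(T)$ be the least value of $\|\mathbf S\|_T$ over signals $\mathbf S$ with at most $2B$ frequencies and $\|\widehat{\mathbf S}\|_2=1$. Two $B$-term signals whose coefficient vectors are at distance 1 can differ by only $\sigma(T)$ on $T$. So no algorithm can tolerate sample errors of that order for all signals.

LEMMA 9. *In the setting of Theorem 7, let $\mathbf A$ have at most $B$ frequencies, with nonzero coefficients of modulus between $1/M$ and $M$. Suppose that*

$$\|\mathbf y-\mathbf A\|_T\le\kappa\le\frac{\sigma(T)}{10BM^2\Gamma}.$$

*Then the frequencies of $\mathbf A$ are exactly those whose coefficients in $\mathbf R$ exceed $1/(2M)$ in modulus.*

PROOF. Take $\mathbf R'=\mathbf A$ in Theorem 7. Then $\|\mathbf R-\mathbf A\|_T\le\kappa+\Gamma\kappa(2+BM)\le4BM\Gamma\kappa$. The difference has at most $2B$ frequencies, so $\|\widehat{\mathbf R}-\widehat{\mathbf A}\|_2\le0.4/M$. $\square$

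For independent uniform samples, $\sigma(T)$ is large enough.

COROLLARY 10. *Fix $B$. Let $T$ consist of $m$ independent uniform positions, where either*

1. *$N$ has at most $(\log_2N)^\gamma$ distinct prime factors and $m=\lceil64B^2\ln(4N^2)\rceil$, or*
2. *$N$ is prime and $m=4B$.*

*With probability $1-O(N^{-3/4})$, the following holds for every signal with at most $B$ frequencies and nonzero coefficients of modulus in $[1/M,M]$. Given $M$ and the samples to $O(\log^2N+\log M)$ bits, its frequencies can be found in*

$$\exp\big(O((\log N)^{1-\gamma})\big)\cdot(\log2M)^{O(1)}$$

*bit operations.*

PROOF. We may assume that $N$ is large. By Lemma 9, it suffices to show that $\sigma(T)\ge N^{-O(1)}$ with the stated probability.

In case 1, fix $\omega\ne0$. By Hoeffding's inequality, the average of $e(\omega t/N)$ over the samples exceeds $1/(4B)$ in modulus with probability at most $4e^{-m/(64B^2)}\le N^{-2}$. If this happens for no $\omega$, Gershgorin's theorem shows that the Gram matrix of any $2B$ sampled characters has least eigenvalue at least $m/2$. Removing repeated positions loses a factor of at most $m$. Thus $\sigma(T)^2\ge1/2$.

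In case 2, fix a set $\Omega$ of $2B$ frequencies and put $\epsilon=1/(8B+4)$. We claim that there is a constant $C'$ such that, for every unit vector $c\in\mathbb C^\Omega$,

$$\#\Big\{t:\Big|\sum_{\omega\in\Omega}c_\omega e(\omega t/N)\Big|\le N^{-C'}\Big\}=O(N^\epsilon).\tag{7}$$

To see this, scale and round $c$, and apply Lemma 4 with a large constant $K$. Each triple gives a congruence $(\omega-\omega')t=a$, which has one solution because $N$ is prime.

Now reveal the rows $(e(\omega t/N))_{\omega\in\Omega}$ one at a time. While fewer than $2B$ rows have been kept, choose a unit vector $c$ that annihilates the kept rows. Keep the next row if its product with $c$ exceeds $N^{-C'}$ in modulus.

We fail to keep $2B$ rows only if at least $2B+1$ are rejected. By (7), this has probability $O(N^{(\epsilon-1)(2B+1)})=O(N^{-2B-3/4})$. Otherwise each kept row is at distance more than $N^{-C'}$ from the span of the earlier ones. The kept rows then have determinant at least $N^{-2BC'}$ in modulus, and hence least singular value at least $N^{-O(1)}$. A union bound over the at most $N^{2B}$ sets $\Omega$ completes the proof. $\square$

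## 6. CONCLUSION

For fixed sparsity and sufficiently precise samples, sublinear time does not require control of the sample positions. At prime lengths, every sample set of the minimum size $2B$ admits exact recovery in $N^{o(1)}$ arithmetic operations. The algorithm eliminates the coefficients, turns the resulting exponential equations into algebraic ones, and descends in dimension until it learns a congruence for the frequencies.

We have not reached the polylogarithmic time that chosen samples allow. With $K=n$, the list in Lemma 4 does have polylogarithmic length, but our method of computing it then solves lattice and elimination problems in polylogarithmically many variables. It also remains open whether $B$ can grow at a useful rate, and how far the approximation factor in Theorem 7 can be reduced in time $N^{o(1)}$.
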